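\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{natbib}
\usepackage{enumitem}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\eqdist}{\overset{d}{=}}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark*}{Remark}

\title{\textbf{A Kotlarski lemma for polynomial dyadic models with correlated effects}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the model $y_{i,\ell}=g(\alpha_i,\eta_\ell)+\varepsilon_{i,\ell}$ on a fixed finite bipartite network. The function $g$ is a polynomial and the effects have an arbitrary joint density. The errors are independent of each other and of the effects, and their characteristic functions vanish on no interval.
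With no moment conditions, the error distribution of a link is identified up to location if its signal $g(\alpha_i,\eta_\ell)$ is algebraically determined by each of two disjoint sets of other links.
For known $g$ and finite moments of all orders, it is identified at generic densities of the effects if and only if one such set exists.
With $r$ interactive effects on a fully connected $N\times T$ network, the error distributions and the joint distribution of the signals are always identified if and only if $\min(N,T)\ge 2r+1$.
With identically distributed errors and finite moments of all orders, the exact threshold is $r+1$.
\end{abstract}

\section{Introduction}

An outcome in matched data, such as a wage, mixes the unobserved attributes of two parties with noise, and much of the analysis of such data is an attempt to separate them.
\citet{FM} show that the lemma of \citet{Kot}, in the form given by \citet{EW}, does so for the model $y_{i,\ell}=\alpha_i+\eta_\ell+\varepsilon_{i,\ell}$, using only three or four links.
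Their argument requires the effects to be additive and mutually independent.
It therefore excludes complementarity and sorting, two of the main reasons for studying matched data \citep{BLM}.
They mention correlated effects as a possible application.

Earlier work relaxes these requirements at other costs.
Kotlarski's lemma extends to linear systems with nonrandom loadings \citep{SR,BR,BM,Lew}.
In factor analysis, \citet{AR} identify the error variances from $2r+1$ measurements of $r$ factors.
\citet{HS} treat nonlinear measurement systems under completeness conditions, and \citet{Fre} develops this approach for short panels in which the factors are parameters common to all units.
\citet{SH} treat a signal that lies on a plane curve.
For networks, \citet{Joc} assumes finitely many latent types, \citet{Zel} lets the network grow, and \citet{Cri} recovers nonrandom effects and a complementarity parameter from mean outcomes.
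The closest result is that of \citet{GLL}, who separate a multivariate signal from unknown independent noise under a dependence condition, provided that the signal has tails lighter than Gaussian.
That tail condition already fails for the product of two Gaussian effects.

In this paper, we consider $y_{i,\ell}=g(\alpha_i,\eta_\ell)+\varepsilon_{i,\ell}$, where $g$ is a polynomial and the effects on both sides are random vectors with an arbitrary joint density.
This covers additive effects, interactive effects $\alpha_i^\top\eta_\ell$ \citep{Bai,MW}, and firm-specific returns to worker ability.
The errors are independent of each other and of the effects, and their characteristic functions (CFs) vanish on no interval.
We ask which networks identify the error distributions, up to location, from the joint distribution of the outcomes.
Once all of them are identified, so is the joint distribution of the signals $g(\alpha_i,\eta_\ell)$.

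We obtain four results.
\begin{enumerate}[label=(\arabic*)]
\item The error distribution of a link is identified if each of two disjoint sets of other links determines its signal algebraically (Theorem \ref{th:two}). No moment, tail or completeness condition is needed. As a consequence, a fully connected $4d\times4d$ network identifies every error distribution when $g$ is an unknown polynomial in $d$-dimensional effects.
\item If $g$ is known and all moments are finite, then one determining set is necessary and sufficient for identification at generic densities of the effects (Theorem \ref{th:one}). This holds on every bipartite network.
\item If the errors are identically distributed and all moments are finite, then a single equation among the signals suffices at every density, provided that it has degree at most one in each signal (Theorem \ref{th:iid}). The equation need not be known.
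\item For $r$ interactive effects on a fully connected $N\times T$ network, identification always holds if and only if $\min(N,T)\ge2r+1$. In the settings of (2) and (3), the exact threshold is $r+1$ (Theorem \ref{th:int}).
\end{enumerate}

The main step is Lemma \ref{lem:main}, which turns a polynomial equation among the signals into a constant-coefficient differential equation for the ratio of two candidate error CFs.
The idea of using two disjoint determining sets goes back to the row deletion condition of \citet{AR}.
Our notion of determination is the one used in low-rank matrix completion \citep{SC,KTT}.
In the additive model, the condition in (2) says that the link lies on a cycle, which is the leave-one-out condition that \citet{KSS} use for variances.

\section{Classical lemma and its limits}

Let $Y_1=M+U_1$ and $Y_2=M+U_2$, where $M,U_1,U_2$ are independent and have nonvanishing CFs.
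\citet{Kot} proves that the distribution of $(Y_1,Y_2)$ determines the three latent distributions up to location.
For integrable variables and centered errors,
\begin{equation}\label{eq:classical}
\frac{\phi_{U_1}'(t)}{\phi_{U_1}(t)}=\im\,\frac{\E[(Y_1-Y_2)e^{\im tY_1}]}{\E[e^{\im tY_1}]}.
\end{equation}

In an additive dyadic model, a cycle supplies the second measurement even if the effects are correlated.
For instance, $y_{1,2}+y_{2,1}-y_{2,2}$ equals $\alpha_1+\eta_1$ plus an independent error.
This device fails for the signals $x_{i,\ell}=\alpha_i\eta_\ell$.
We still have $x_{1,1}=x_{1,2}x_{2,1}/x_{2,2}$, but the error in $y_{1,2}y_{2,1}/y_{2,2}$ depends on the effects.
With vector effects on a sparse network, the other signals may moreover determine $x_{1,1}$ only as one of several roots of a polynomial.
A different lemma is needed.

\section{Application to polynomial dyadic models}

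Consider a bipartite network with row nodes $i=1,\dots,N$, column nodes $\ell=1,\dots,T$, and a set of links $\Lk$.
For $e=(i,\ell)\in\Lk$, we observe
\[
y_e=x_e+\varepsilon_e,\qquad x_e=g(\alpha_i,\eta_\ell),\qquad \alpha_i,\eta_\ell\in\R^d .
\]
Collect the effects in a vector $\theta\in\R^{d(N+T)}$, and let $\phi_e$ be the CF of $\varepsilon_e$.

\begin{assumption}\label{as:model}
\begin{enumerate}[label=(\roman*)]
\item $g$ is a nonconstant real polynomial.
\item $\theta$ has a Lebesgue density.
\item The vector $\theta$ and the variables $\varepsilon_e$, $e\in\Lk$, are jointly independent.
\item The zero set of each $\phi_e$ has empty interior.
\end{enumerate}
\end{assumption}

A \emph{structure} consists of $g$, the density of $\theta$, and the error distributions.
Two structures are \emph{equivalent} if they generate the same distribution of $(y_e)_{e\in\Lk}$.
We mark the objects of the second structure with a tilde.
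The two structures \emph{agree at $e$} if $\varepsilon_e\eqdist\tilde\varepsilon_e+c_e$ for a constant $c_e$.
Borrowing a term from \citet{FM}, we say that \emph{total identification} holds in a class of structures if any two equivalent members agree at every link.
In that case $\tilde x\eqdist x+c$ as vectors, because the error CFs can be cancelled on a dense set.

Write $x_e=X_e(\theta)$, where $X_e$ is a polynomial, and let $X_A=(X_j)_{j\in A}$.
A set $A\subseteq\Lk\setminus\{e\}$ \emph{spans} $e$ if $X_e$ is algebraic over the field $\R(X_A)$.
By the Jacobian criterion for algebraic dependence, this holds if and only if $\nabla X_e(\theta)$ is a linear combination of the $\nabla X_j(\theta)$, $j\in A$, for almost every $\theta$.
Spanning thus depends only on $g$ and the network, and it is checked by a rank computation.
A link is \emph{redundant} if the remaining links span it.
Let $\rho\le d(N+T)$ be the largest number of algebraically independent polynomials among the $X_e$.

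Throughout, $D=-\im\,\partial/\partial t$.
An \emph{exponential polynomial} is a finite sum $\sum_\xi p_\xi(t)e^{\im\xi t}$ with polynomials $p_\xi$ and distinct \emph{frequencies} $\xi\in\Cx$. This representation is unique.

\subsection{Case of a link that is spanned twice}

For intuition, take $x_{i,\ell}=\alpha_i\eta_\ell$ on a fully connected $3\times3$ network, so that
\[
x_{1,1}=\frac{x_{1,2}\,x_{2,1}}{x_{2,2}},\qquad
\tilde x_{1,1}\,\tilde x_{3,3}=\tilde x_{1,3}\,\tilde x_{3,1}.
\]
Multiplication by $\tilde x_{1,1}$ corresponds to differentiation of a CF, so the second identity is a differential equation.
Equivalence transfers it to the first structure, where it involves the unknown ratio $\phi_{1,1}/\tilde\phi_{1,1}$.
The equation does not involve the links $(1,2),(2,1),(2,2)$, so we may condition on their signals.
By the first identity, this fixes $x_{1,1}$, and what remains is a first-order equation with constant coefficients for the ratio.

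The following lemma makes this argument rigorous, and allows for several roots and for zeros of the CFs.

\begin{lem}\label{lem:main}
Let $M=(M_0,M_A,M_B)$ and $U=(U_0,U_A,U_B)$ be random vectors in $\R\times\R^A\times\R^B$, with $M,U_0,U_A,U_B$ jointly independent. Suppose that the CFs $\phi_0,\phi_A,\phi_B$ of the blocks of $U$ are nonzero on dense sets.
Let $\tilde M,\tilde U$ have the same properties, and let $M+U\eqdist\tilde M+\tilde U$. Assume the following.
\begin{enumerate}[label=(\alph*)]
\item Given $M_A=a$, the variable $M_0$ lies in a set $S(a)$ of at most $p$ points. For each $c\neq0$, almost surely no two points of $S(M_A)$ differ by $c$.
\item There is a real polynomial $Q(z,b)=\sum_{k=0}^qQ_k(b)z^k$ such that $Q(\tilde M_0,\tilde M_B)=0$ and $Q_q(\tilde M_B)\ne0$ almost surely.
\end{enumerate}
Then $\phi_0=\kappa\tilde\phi_0$ on $\R$ for some exponential polynomial $\kappa$.
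\end{lem}

\begin{proof}
\emph{Step 1: removing the errors in $B$.}
Let $\Psi$ be the space of smooth functions with compact support in an open ball around $0\in\R^B$ on which $\tilde\phi_B\neq0$.
For $\chi\in\Psi$, define the bounded functions
\[
h_\chi(b)=\int e^{\im v\cdot b}\chi(v)\frac{\phi_B(v)}{\tilde\phi_B(v)}\,dv,\qquad
\tilde h_\chi(b)=\int e^{\im v\cdot b}\chi(v)\,dv .
\]
Equate the CFs of $M+U$ and $\tilde M+\tilde U$ at $(t,s,v)$, multiply by $\chi(v)/\tilde\phi_B(v)$, and integrate over $v$. This gives
\begin{equation}\label{eq:G}
\phi_0(t)\,G_\chi(t,s)=\tilde\phi_0(t)\,\tilde G_\chi(t,s),
\end{equation}
where
\begin{align*}
\tilde G_\chi(t,s)&=\tilde\phi_A(s)\E\big[e^{\im t\tilde M_0+\im s\cdot\tilde M_A}\,\tilde h_\chi(\tilde M_B)\big],\\
G_\chi(t,s)&=\phi_A(s)\E\big[e^{\im s\cdot M_A}F_\chi(t,M_A)\big],\qquad
F_\chi(t,a)=\E\big[e^{\im tM_0}h_\chi(M_B)\mid M_A=a\big].
\end{align*}
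We compute $F_\chi$ from a fixed regular conditional distribution, and ``almost every $a$'' refers to the distribution of $M_A$.
By (a), for almost every $a$, each $F_\chi(\cdot,a)$ belongs to the space $\mathcal E(a)=\operatorname{span}\{e^{\im\xi t}:\xi\in S(a)\}$, whose dimension is at most $p$.

\emph{Step 2: differential relations.}
Condition (b) forces $q\ge1$. Put $n=pq$.
Polynomial division in $z$ yields polynomials $R_{kj}$ such that
\[
Q_q(b)^{2n}z^k\equiv\sum_{j<q}R_{kj}(b)z^j \pmod Q,\qquad k=0,\dots,n.
\]
The class $\{\tilde h_\chi:\chi\in\Psi\}$ is closed under translation and under multiplication by polynomials.
It contains a function $h_*\ge0$ with $\E h_*(\tilde M_B)>0$, namely a suitable translate of $|\tilde h_\chi|^2$ for a nonzero $\chi$ with small support.
Define $\psi,\psi_{kj}\in\Psi$ by $\tilde h_\psi=Q_q^{2n}h_*$ and $\tilde h_{\psi_{kj}}=R_{kj}h_*$.
By (b), we have $\tilde M_0^k\tilde h_\psi(\tilde M_B)=\sum_{j<q}\tilde M_0^j\tilde h_{\psi_{kj}}(\tilde M_B)$ almost surely. Hence, for every $s$,
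\begin{equation}\label{eq:rel}
D^k\tilde G_\psi(\cdot,s)=\sum_{j<q}D^j\tilde G_{\psi_{kj}}(\cdot,s),\qquad k=0,\dots,n,
\end{equation}
in the sense of generalized functions of $t$.
No moments are needed, since pairing $D^ke^{\im tz}$ with a test function gives a bounded function of $z$.

Write $F_a=F_\psi(\cdot,a)$.
By \eqref{eq:G}, $G_\psi(0,0)=\tilde G_\psi(0,0)>0$. Therefore the set $\mathcal A=\{a:F_a\not\equiv0\}$ has positive probability.

\emph{Step 3: a claim.}
Let $\kappa$ be a locally bounded measurable function on an open interval $J$. Suppose that, for almost every $t\in J$,
\begin{equation}\label{eq:kappa}
\tilde G_\chi(t,s)=\kappa(t)\,G_\chi(t,s)\qquad\text{for all $\chi$ and $s$}.
\end{equation}
We claim that $\kappa$ equals an exponential polynomial almost everywhere on $J$.

Substitute \eqref{eq:kappa} into \eqref{eq:rel} and pair with a test function $\omega$ on $J$.
The result is $\phi_A(s)\E[e^{\im s\cdot M_A}W(M_A)]=0$, where
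\[
W(a)=\Big\langle D^k(\kappa F_a)-\sum_{j<q}D^j\big(\kappa F_{\psi_{kj}}(\cdot,a)\big),\ \omega\Big\rangle
\]
is bounded.
The expectation vanishes for a dense set of $s$, and so for all $s$. Thus $W(M_A)=0$ almost surely.
Letting $\omega$ run through a countable dense family, we obtain, for almost every $a$,
\[
D^k(\kappa F_a)\in\sum_{j<q}D^j\big(\kappa\,\mathcal E(a)\big),\qquad k=0,\dots,n.
\]
The space on the right has dimension at most $pq=n$, so these $n+1$ derivatives are linearly dependent.
That is, $\kappa F_a$ solves a nontrivial homogeneous linear differential equation with constant coefficients. It therefore equals an exponential polynomial $H_a$ almost everywhere on $J$.

Fix one such $a_0\in\mathcal A$, and let $\Gamma\subset\Cx$ be the additive group generated by the frequencies of $F_{a_0}$ and $H_{a_0}$.
Since $\Gamma$ is countable, (a) allows us to choose another such $a\in\mathcal A$ for which the points of $S(a)$ lie in distinct cosets of $\Gamma$.
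We have $H_{a_0}F_a=F_{a_0}H_a$.
Take a nonzero term $we^{\im\xi t}$ of $F_a$, and keep on both sides only the terms with frequencies in $\xi+\Gamma$.
This leaves $H_{a_0}we^{\im\xi t}=F_{a_0}H^*$, where $H^*$ is the corresponding part of $H_a$.
Hence $\kappa=H_{a_0}/F_{a_0}=w^{-1}e^{-\im\xi t}H^*$ almost everywhere on $J$, which proves the claim.

\emph{Step 4: crossing the zeros.}
Let $Z$ be the set of $t$ such that $G_\chi(t,s)=0$ for all $\chi$ and $s$.
If $t\in Z$, then $F_a(t)=0$ for almost every $a$.
If $Z$ had a finite accumulation point, almost every entire function $F_a$ would vanish identically, contrary to Step 2.
So $Z$ is locally finite.

Set $\kappa=\phi_0/\tilde\phi_0$ on the dense open set where $\tilde\phi_0\neq0$. There \eqref{eq:kappa} follows from \eqref{eq:G}.
Near any point outside $Z$, this function coincides with a continuous ratio $\tilde G_\chi(\cdot,s)/G_\chi(\cdot,s)$.
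It thus extends continuously to $\R\setminus Z$, and \eqref{eq:kappa} continues to hold.
By Step 3, $\kappa$ is an exponential polynomial on each component of $\R\setminus Z$.
A bounded interval meets only finitely many components, so $\kappa$ is locally bounded on $\R$.
Step 3 with $J=\R$ now shows that $\kappa$ is a single exponential polynomial.
The identity $\phi_0=\kappa\tilde\phi_0$ extends to $\R$ by continuity.
\end{proof}

Conditions (a) and (b) follow from spanning, which gives our first theorem.

\begin{theorem}\label{th:two}
Consider two equivalent structures satisfying Assumption \ref{as:model}. The polynomials $g,\tilde g$ and the dimensions of the effects may differ.
\begin{enumerate}[label=(\roman*)]
\item If $A$ spans $e$ under $g$, $B$ spans $e$ under $\tilde g$, and $A\cap B=\varnothing$, then the structures agree at $e$.
\item On any network, the structures agree at all but at most $\rho+\tilde\rho$ links.
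\end{enumerate}
\end{theorem}

\begin{proof}
(i) Clear denominators in the minimal polynomial of $X_e$ over $\R(X_A)$.
This gives $P(z,a)=\sum_{k=0}^pP_k(a)z^k$ with $P(X_e,X_A)\equiv0$ and $P_p(X_A)\not\equiv0$.
Since $\theta$ has a density, every nonzero polynomial in $\theta$ is nonzero almost surely.
In particular, the set $S(x_A)$ of real roots of $P(\cdot,x_A)$ almost surely has at most $p$ points and contains $x_e$.

Let $c\neq0$. The polynomials $P(z,X_A)$ and $P(z+c,X_A)$ are irreducible over $\R(X_A)$. They have the same leading coefficient and different coefficients of $z^{p-1}$, so they are coprime.
Their resultant is then a nonzero polynomial in $\theta$, and almost surely no two points of $S(x_A)$ differ by $c$.
This is condition (a) for $M=(x_e,x_A,x_B)$.
The minimal polynomial of $\tilde X_e$ over $\R(\tilde X_B)$ gives condition (b).

Lemma \ref{lem:main} yields $\phi_e=\kappa\tilde\phi_e$.
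Exchanging the two structures, and exchanging $A$ with $B$, it also yields $\tilde\phi_e=\tilde\kappa\phi_e$.
The exponential polynomials $\kappa,\tilde\kappa$ satisfy $\kappa\tilde\kappa=1$ near zero, and hence on $\Cx$.
So $\kappa$ is an entire function of exponential type with no zeros and $\kappa(0)=1$.
By Hadamard's theorem, $\kappa(t)=e^{\im c_et}$. The constant $c_e$ is real because $\kappa(-t)=\overline{\kappa(t)}$ for real $t$.

(ii) Let $\Delta$ be the set of links at which the structures disagree.
Let $A$ be a maximal subset of $\Delta$ that is algebraically independent under $g$, and let $B$ be a maximal subset of $\Delta\setminus A$ that is algebraically independent under $\tilde g$.
Part (i) would apply to any further link of $\Delta$. Hence $\Delta=A\cup B$.
\end{proof}

Theorem \ref{th:two} gives total identification even when the form of the interaction is unknown.
On a partially connected network, counting links is enough under the following homogeneity condition, which is also used by \citet{FM}.

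\begin{assumption}\label{as:iid}
The errors $\varepsilon_e$, $e\in\Lk$, are identically distributed.
\end{assumption}

\begin{corollary}
Consider the structures that satisfy Assumption \ref{as:model}, with $g$ unknown and effects of dimension at most $d$.
\begin{enumerate}[label=(\roman*)]
\item Total identification holds on a fully connected network with $\min(N,T)\ge4d$.
\item If Assumption \ref{as:iid} is imposed as well, it holds on every network with more than $2d(N+T)$ links.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) A block of size $2d\times(2d+1)$ or $(2d+1)\times2d$ has $4d^2+2d$ signals, which depend on at most $4d^2+d$ variables.
So some link of the block is spanned by the others. By permuting rows and columns, every link of the block is.
Any link $e$ lies in two blocks, one of each shape, that share only $e$, and Theorem \ref{th:two}(i) applies.

(ii) By Theorem \ref{th:two}(ii), two equivalent structures agree at some link, and so at all links.
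\end{proof}

For interactive effects, sufficient connectivity makes Assumption \ref{as:iid} unnecessary.
Recall that a network is $k$-connected if it has more than $k$ nodes and stays connected when fewer than $k$ nodes are removed.

\begin{corollary}\label{cor:sparse}
There are integers $c_r=O(r^6)$ with the following property. On every $c_r$-connected bipartite network, total identification holds among the structures that satisfy Assumption \ref{as:model} with $g(\alpha,\eta)=\alpha^\top\eta$ and $d\le r$.
\end{corollary}

\begin{proof}
We use two results from rigidity theory.
By \citet[Theorem 1.3]{GJJV}, there is $k=O(r^3)$ such that every $k$-connected bipartite graph is $d$-birigid for all $d\le r$. In our terms, its links span every other row-column pair.
By \citet[Theorem 1.6]{GJKV}, every $20k(k+1)$-connected graph contains two edge-disjoint $k$-connected spanning subgraphs.
Put $c_r=20k(k+1)+1$.
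Deleting a link $e$ lowers the connectivity by at most one, so the remaining network contains two such subgraphs.
Their link sets serve as $A$ and $B$ in Theorem \ref{th:two}(i).
\end{proof}

The constant $c_r$ does not depend on the size of the network, so the degrees may stay bounded.

\subsection{Case of a link that is spanned once}

One spanning set does not always suffice, as Theorem \ref{th:int} will show.
We now prove that, for known $g$, the failures are exceptional. This needs moments.

\begin{assumption}\label{as:mom}
The vector $\theta$ and the errors have finite moments of all orders.
\end{assumption}

Take two equivalent structures satisfying Assumptions \ref{as:model} and \ref{as:mom}.
On the dense open set $\Omega_j=\{t:\phi_j(t)\tilde\phi_j(t)\ne0\}$, which contains zero, define the smooth functions
\[
\kappa_j=\phi_j/\tilde\phi_j,\qquad \lambda_j=D\kappa_j/\kappa_j .
\]
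For $C\subseteq\Lk$, the CFs $u,\tilde u$ of $x_C,\tilde x_C$ are smooth, and
\begin{equation}\label{eq:u}
\tilde u(t)=u(t)\prod_{j\in C}\kappa_j(t_j),\qquad t\in\prod_{j\in C}\Omega_j .
\end{equation}
For a polynomial $R$, we have $R(D)u(t)=\E[R(x_C)e^{\im t\cdot x_C}]$.
So if a polynomial $P$ satisfies $P(\tilde x_C)=0$ almost surely, then $P(D)\tilde u=0$, and Leibniz's rule gives
\begin{equation}\label{eq:leib}
\E\Big[\Big(\prod_{j\in C}B_j(t_j)\,P\Big)(x_C)\,e^{\im t\cdot x_C}\Big]=0,\qquad
B_j(s)=1+\sum_{k=1}^{\deg P}\frac{b_{jk}(s)}{k!}\,\partial_j^k .
\end{equation}
Here $b_{jk}=D^k\kappa_j/\kappa_j$, so that $b_{j1}=\lambda_j$, and $\partial_j$ differentiates $P$ in its $j$th variable.

The next lemma deals with the zeros of the error CFs.

\begin{lem}\label{lem:patch}
In this setting, if $e$ is redundant under $g$ and $\lambda_e$ takes finitely many values on $\Omega_e$, then the structures agree at $e$.
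\end{lem}

\begin{proof}
The function $\lambda_e$ is locally constant. Hence $\prod_c(D-c)\kappa_e=0$ on $\Omega_e$, where $c$ runs over the values of $\lambda_e$.

Take $C=\Lk$ in \eqref{eq:u}, write the argument as $(t_e,s)$, and fix $t_*\in\R$.
For some $s\in\prod_{j\ne e}\Omega_j$, the Taylor series of $u(\cdot,s)$ at $t_*$ is nonzero.
Otherwise it would vanish for all $s$ by continuity, so that $\E[x_e^ke^{\im t_*x_e}\mid x_{\Lk\setminus\{e\}}]=0$ almost surely for all $k\ge0$.
This is impossible, because the conditional distribution has finite support and Vandermonde matrices are invertible.

For this $s$, put $f=u(\cdot,s)\prod_{j\neq e}\kappa_j(s_j)$ and $\tilde f=\tilde u(\cdot,s)$.
Then $f\ne0$ in a punctured neighborhood of $t_*$.
On each side of $t_*$, the smooth function $\tilde f/f$ equals $\kappa_e$ on a dense open set. It therefore solves the differential equation above, and is an exponential polynomial, say $k_-$ on the left and $k_+$ on the right.
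Compare Taylor series at $t_*$ in $\tilde f=k_\pm f$. Since the series of $f$ is nonzero, we get $k_-=k_+$.

Thus $\kappa_e$ is the restriction of an exponential polynomial near every real point.
As $\Omega_e$ is dense and $\R$ is connected, it is the same exponential polynomial everywhere.
Near zero it equals $e^{\im\lambda_e(0)t}$, where $\lambda_e(0)=\E\varepsilon_e-\E\tilde\varepsilon_e$.
\end{proof}

We now define what is meant by exceptional.
Let $\mathcal P$ be the set of densities $\pi$ of $\theta$ with all moments finite. It is completely metrizable in the topology of the norms $\int(1+|\theta|)^k|\pi|$, $k\ge0$.
Call a subset \emph{negligible} if it is covered by countably many sets of the form
\begin{equation}\label{eq:neg}
\Big\{\pi\in\mathcal P:\ \Pi\Big(\int f_1\pi,\dots,\int f_K\pi\Big)=0\Big\},
\end{equation}
where $\Pi$ is a nonzero homogeneous polynomial and $f_1,\dots,f_K$ are complex-valued real-analytic functions of polynomial growth, linearly independent over $\Cx$.
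A property is \emph{generic} if it holds outside a negligible set.

Negligible sets are meager in $\mathcal P$. More generally, they are meager in the closed set $\mathcal P(O)$ of densities that vanish outside a given nonempty open set $O$.
To see this, note that the $f_k$ are linearly independent on $O$ by analyticity. So there are $K$ densities in $\mathcal P(O)$ whose vectors of integrals form a basis of $\Cx^K$, and some mixture $\pi_*$ of them lies outside \eqref{eq:neg}.
The segment from any $\pi$ to $\pi_*$ then meets the closed set \eqref{eq:neg} in finitely many points, so that set is nowhere dense.
By Baire's theorem, $\mathcal P(O)$ itself is not negligible.

\begin{theorem}\label{th:one}
Fix a network and a polynomial $g$, and consider the structures with this $g$ that satisfy Assumptions \ref{as:model} and \ref{as:mom}.
Let $\mathcal N_e$ be the set of $\pi\in\mathcal P$ such that some structure with density $\pi$ is equivalent to a structure that disagrees with it at $e$.
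Then $\mathcal N_e$ is negligible if and only if $e$ is redundant.
\end{theorem}

The idea is to evaluate \eqref{eq:leib} on a finite grid.
The number of unknowns $b_{jk}(s)$ grows linearly in the side of the grid, while the number of equations grows at least quadratically.

\begin{proof}
\emph{Sufficiency.}
Let $C$ consist of $e$ and a minimal set that spans it, and put $n=|C|\ge2$.
The field $\R(X_C)$ has transcendence degree $n-1$. So the polynomials that vanish on $X_C$ are the multiples of one irreducible polynomial $P$, and by minimality $P$ involves all $n$ variables.
Let $\delta=\deg P$ and $\nu=n\delta+2$.

Consider grids $\Gr=\prod_{j\in C}\Gr_j$, where each $\Gr_j$ consists of $\nu$ rational numbers.
Call $\Gr$ \emph{admissible} if $(t-t')\cdot X_C$ is nonconstant for all distinct $t,t'\in\Gr$.
This can fail only if $P$ is affine and $t-t'$ is parallel to its gradient, which has no zero coordinate.
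Avoiding this excludes finitely many hyperplanes in the $n\nu$ grid coordinates, so admissible grids are dense.

Fix an admissible grid, and consider the functions
\[
f_{t,\gamma}=X_C^\gamma\,e^{\im t\cdot X_C},\qquad t\in\Gr,\quad|\gamma|<\delta,
\]
where $\gamma$ is a multi-index. Let $K$ be their number.
They are linearly independent.
Indeed, exponentials of polynomials with nonconstant differences are linearly independent over the polynomials (restrict to a generic line and use the classical univariate statement), and no nonzero polynomial of degree below $\delta$ vanishes on $X_C$.

Now regard the numbers $b_{jk}(s)$, for $j\in C$, $1\le k\le\delta$ and $s\in\Gr_j$, as a free vector $b\in\Cx^{n\nu\delta}$.
Let $\mathcal B$ be the set of $b$ for which $b_{e1}$ is injective on $\Gr_e$.
Define $B_j$ as in \eqref{eq:leib}, and let
\[
R_{b,t}=\prod_{j\in C}B_j(t_j)\,P-P=\sum_{|\gamma|<\delta}r_\gamma(b,t)\,z^\gamma .
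\]
Suppose that $R_{b,t}=R_{b,t'}=0$ for two grid points that differ only in coordinate $e$.
The operators $B_j$ commute and are injective on polynomials, so $(B_e(t_e)-B_e(t'_e))P=0$.
The terms of highest degree in $z_e$ then give $b_{e1}(t_e)=b_{e1}(t'_e)$.
Consequently, for $b\in\mathcal B$, at least $(\nu-1)\nu^{n-1}$ of the polynomials $R_{b,t}$ are nonzero.

Consider the constructible set
\[
\mathcal V=\Big\{(b,\mu)\in\mathcal B\times\Cx^K:\ \sum_\gamma r_\gamma(b,t)\,\mu_{t,\gamma}=0\ \text{ for all }t\in\Gr\Big\}.
\]
Different $t$ involve disjoint coordinates of $\mu$. So the fiber over each $b$ is a linear space of codimension at least $(\nu-1)\nu^{n-1}>n\nu\delta$.
It follows that $\dim\mathcal V<K$.
The projection of $\mathcal V$ to $\Cx^K$ is thus a cone of dimension below $K$, and some nonzero homogeneous polynomial $\Pi_\Gr$ vanishes on it.

Let $\pi\in\mathcal N_e$, and take a corresponding pair of structures.
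By Lemma \ref{lem:patch}, $\lambda_e$ takes infinitely many values.
By continuity, there is an admissible grid in $\prod_j\Omega_j$ such that $\lambda_e$ is injective on $\Gr_e$.
Since $P(x_C)=P(\tilde x_C)=0$, equation \eqref{eq:leib} says that $(b,\mu)\in\mathcal V$ for $b_{jk}=D^k\kappa_j/\kappa_j$ and $\mu_{t,\gamma}=\int f_{t,\gamma}\pi$.
Hence $\Pi_\Gr(\mu)=0$.
There are countably many grids, so $\mathcal N_e$ is negligible.

\emph{Necessity.}
Suppose that $e$ is not redundant.
Take a ball on which the Jacobians of $X_\Lk$ and $X_{\Lk\setminus\{e\}}$ both have their maximal ranks. These ranks differ by one.
So there is a smooth vector field $v$ on the ball with $\nabla X_e\cdot v=1$ and $\nabla X_j\cdot v=0$ for $j\ne e$.
Its flow $\Phi_s$ is defined on a smaller ball $O$ for $|s|\le s_0$, where $s_0>0$. The flow adds $s$ to $X_e$ and leaves the other signals unchanged.

Let $\theta$ have any density in $\mathcal P(O)$, and let the errors be uniform on $[-s_0,s_0]$.
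Put $\tilde\theta=\Phi_{\varepsilon_e}(\theta)$ and $\tilde\varepsilon_e=0$, and keep the other errors.
Then $\tilde\theta$ is bounded and has a density, and the outcomes are unchanged.
Therefore $\mathcal P(O)\subseteq\mathcal N_e$, and $\mathcal N_e$ is not negligible.
\end{proof}

For $g=\alpha+\eta$ and $g=\alpha\eta$, the redundant links are those that lie on a cycle.
The partially connected network of \citet{FM} has none, so their independence assumption on the effects cannot simply be dropped.

\subsection{Case of identically distributed errors}

Theorem \ref{th:one} does not say whether a particular density is exceptional.
With identically distributed errors, a common type of equation leaves no exceptions.
Call a polynomial \emph{multiaffine} if it has degree at most one in each variable.

\begin{assumption}\label{as:multi}
$P(x)=0$ almost surely for some nonzero real multiaffine polynomial $P$.
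\end{assumption}

For $g=\alpha+\eta$ or $g=\alpha\eta$, any cycle provides such an equation: the sum, or the product, of the signals over its odd links equals that over its even links.
For $r$ interactive effects, one can take the determinant of any fully linked $(r+1)\times(r+1)$ block.

\begin{theorem}\label{th:iid}
On any network, total identification holds among the structures that satisfy Assumptions \ref{as:model}--\ref{as:multi}. Neither $g$ nor $P$ needs to be known.
\end{theorem}

The first step of the proof uses the variance correction of adjusted least squares, which was developed for fitting algebraic hypersurfaces to noisy points \citep{KMV,UM}.

\begin{proof}
Take two equivalent structures.
After adding constants to $g$ and $\tilde g$, which preserves the assumptions, we may suppose that the errors have mean zero.
Let $\sigma^2$ and $\tilde\sigma^2$ be their variances.

For the first structure, choose $P$ of least degree in Assumption \ref{as:multi}, and let $C$ be the set of links that it involves.
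For $j\in C$, the polynomial $P_j=\partial_jP$ is nonzero, multiaffine and of lower degree.
So $P_j(x)$ is a nonzero polynomial in $\theta$, and $P_j(x)\ne0$ almost surely.
In particular, every link in $C$ is redundant.

\emph{Step 1: the variances.}
On polynomials $F$ of degree at most two in each variable, let $\mathcal H_v=\prod_j(1+\frac v2\partial_j^2)$.
This operator replaces each $z_j^2$ by $z_j^2+v$, and $\mathcal H_v\mathcal H_{v'}=\mathcal H_{v+v'}$.
Since $\E[F(y)\mid x]=(\mathcal H_{\sigma^2}F)(x)$, equivalence implies
\begin{equation}\label{eq:var}
\E F(\tilde x)=\E(\mathcal H_vF)(x),\qquad v=\sigma^2-\tilde\sigma^2 .
\end{equation}
For a multiaffine $Q$, we have $\mathcal H_v(Q^2)=\sum_{S\subseteq\Lk}v^{|S|}(\partial_SQ)^2$, where $\partial_S=\prod_{j\in S}\partial_j$.
Let $Q$ be the polynomial of Assumption \ref{as:multi} for the second structure.
Some $\partial_SQ$ is a nonzero constant, so \eqref{eq:var} with $F=Q^2$ rules out $v>0$.
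By symmetry, $v=0$.
Then \eqref{eq:var} with $F=P^2$ shows that $P(\tilde x)=0$ almost surely.

\emph{Step 2: low frequencies.}
The objects $\Omega_j$ and $\lambda_j$ do not depend on $j$, so we drop the subscript.
Equality of the means and variances gives $\lambda(0)=\lambda'(0)=0$.
Since $P$ is multiaffine and $P(D)u=0$, equation \eqref{eq:leib} becomes
\begin{equation}\label{eq:ma}
\sum_{\varnothing\ne S\subseteq C}\ \Big(\prod_{j\in S}\lambda(t_j)\Big)\,(\partial_SP)(D)\,u(t)=0,\qquad t\in\Omega^C .
\end{equation}
Fix $e\in C$. Apply $P_e(D)$ to \eqref{eq:ma}, and then set $t_j=0$ for all $j\ne e$.
This operator does not differentiate in $t_e$, and it differentiates at most once in each other variable.
So every term with $S\neq\{e\}$ vanishes, and
\[
\lambda(t_e)\E\big[P_e(x)^2e^{\im t_ex_e}\big]=0 .
\]
The expectation is positive at $t_e=0$. Hence $\lambda=0$ near zero.

\emph{Step 3: all frequencies.}
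Let $\tau>0$ be the supremum of the numbers $s$ such that $\lambda=0$ on $\Omega\cap(-s,s)$, and suppose that $\tau<\infty$.
Since $\lambda(-t)=\overline{\lambda(t)}$, both $\tau$ and $-\tau$ lie in the closure of the open set $\Lambda=\{t\in\Omega:\lambda(t)\ne0\}$.

If $t_j\in\Lambda$ and all other coordinates lie in $\Omega\cap(-\tau,\tau)$, then \eqref{eq:ma} reduces to $P_j(D)u(t)=0$.
These points form an open set whose closure contains the two faces $t_j=\pm\tau$ of the cube $I=[-\tau,\tau]^C$.
So $P_j(D)u$ vanishes on those faces together with all its derivatives.
It follows that
\[
w=\prod_{j\in C}P_j(D)^2\,u
\]
vanishes with all its derivatives on the whole boundary of $I$.
As $P(D)w=0$, the function $w1_I$ is a smooth, compactly supported solution of the same equation.
Its Fourier transform is continuous and vanishes wherever $P\ne0$, so $w1_I=0$.
But $w(0)=\E\prod_{j\in C}P_j(x)^2>0$, a contradiction.
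Thus $\lambda=0$ on $\Omega$, and Lemma \ref{lem:patch} completes the proof.
\end{proof}

When $P$ is known and the errors are centered, there is also a closed form.
The expansion in Step 1 shows that $\sigma^2$ is the smallest real root of the polynomial $v\mapsto\E[\mathcal H_{-v}(P^2)(y)]$.
Given $(x,\varepsilon_e)$, the conditional means of $\mathcal H_{-\sigma^2}(PP_e)(y)$ and $\mathcal H_{-\sigma^2}(P_e^2)(y)$ are $\varepsilon_eP_e(x)^2$ and $P_e(x)^2$.
Hence, wherever the denominator is nonzero,
\begin{equation}\label{eq:formula}
\frac{\phi_e'(t)}{\phi_e(t)}=\im\,\frac{\E\big[\mathcal H_{-\sigma^2}(PP_e)(y)\,e^{\im ty_e}\big]}{\E\big[\mathcal H_{-\sigma^2}(P_e^2)(y)\,e^{\im ty_e}\big]} .
\end{equation}
For $P=z_1-z_2$, this is \eqref{eq:classical}. For interactive effects, $P$ is a determinant and $P_e$ is a cofactor.

\subsection{Case of fully connected network with interactive effects}

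For interactive effects on a fully connected network, each of our sufficient conditions gives the exact threshold.

\begin{theorem}\label{th:int}
Let $g(\alpha,\eta)=\alpha^\top\eta$ with $\alpha,\eta\in\R^r$, and let all $NT$ pairs be linked.
\begin{enumerate}[label=(\roman*)]
\item Under Assumption \ref{as:model}, total identification holds if and only if $\min(N,T)\ge2r+1$. Below this threshold, it fails even with Gaussian errors and Assumption \ref{as:mom}.
\item Under Assumptions \ref{as:model} and \ref{as:mom}, the set $\bigcup_e\mathcal N_e$ of densities at which identification can fail is negligible if and only if $\min(N,T)\ge r+1$.
\item Under Assumptions \ref{as:model}, \ref{as:iid} and \ref{as:mom}, total identification holds if and only if $\min(N,T)\ge r+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency.}
Every $(r+1)\times(r+1)$ block of signals has zero determinant, and its cofactors are nonzero polynomials in $\theta$.
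So each link of such a block is spanned by the others, and Assumption \ref{as:multi} holds.
Theorems \ref{th:one} and \ref{th:iid} give (ii) and (iii).
If $\min(N,T)\ge2r+1$, every link lies in two such blocks that have no other link in common, and Theorem \ref{th:two} gives (i).

\emph{Necessity in (ii) and (iii).}
By symmetry, assume that $T\le r$. Let $H$ be the $T\times r$ matrix with rows $\eta_\ell^\top$.
If $H$ has rank $T$, the map $\alpha_i\mapsto H\alpha_i$ is onto $\R^T$.
So no link is redundant, and Theorem \ref{th:one} settles (ii).
For (iii), let $\theta$ have a density supported on a compact set on which $H$ has rank $T$, and let the errors be standard normal.
Write $\varepsilon_i\in\R^T$ for the errors in row $i$.
Replacing $\alpha_i$ by $\alpha_i+H^\top(HH^\top)^{-1}\varepsilon_i$ and all errors by zero gives an equivalent structure.

\emph{Necessity in (i).}
It suffices to treat $T=2r$ and any $N$, since columns can then be deleted.
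Let $(Z,R)$ be a pair of $r\times r$ matrices with a joint density, supported on a compact set on which $R$ is invertible and $Z$ has operator norm below one. Put
\[
J=\begin{pmatrix}I_r&0\\0&-I_r\end{pmatrix},\qquad
H=\begin{pmatrix}R\\ZR\end{pmatrix},\qquad
\tilde H=\begin{pmatrix}Z^\top R\\R\end{pmatrix}.
\]
Each of $H$ and $\tilde H$ has a density. We have $H^\top J\tilde H=0$, and the matrices
\[
V^{-1}=H^\top JH=R^\top(I_r-Z^\top Z)R,\qquad
\tilde V^{-1}=-\tilde H^\top J\tilde H=R^\top(I_r-ZZ^\top)R
\]
are positive definite.
The square matrix $W=(H,\tilde H)$ thus satisfies $W^\top JW=\operatorname{diag}(V^{-1},-\tilde V^{-1})$, so it is invertible and
\begin{equation}\label{eq:J}
J=J^{-1}=W(W^\top JW)^{-1}W^\top=HVH^\top-\tilde H\tilde V\tilde H^\top .
\end{equation}

In the first structure, let the column effects be the rows of $H$. Given $(Z,R)$, let the $\alpha_i$ be independent $N(0,V)$. Let the rows of errors be independent $N(0,2I_{2r})$.
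In the second structure, use $\tilde H$, $N(0,\tilde V)$ and $N(0,2I_{2r}+J)$ instead.
Both structures satisfy Assumptions \ref{as:model} and \ref{as:mom}.
Given $(Z,R)$, the rows of outcomes are independent centered Gaussian vectors in both, and by \eqref{eq:J} their covariance matrices coincide.
So the structures are equivalent.
Yet every error has variance $2$ in the first structure, and variance $1$ or $3$ in the second.
\end{proof}

In the last example the structures disagree at $2rN$ links, while $\rho+\tilde\rho\le2r(N+2r)$.
Letting $N$ grow shows that the bound in Theorem \ref{th:two}(ii) is asymptotically attained.
For $N>r$, each signal in the example is moreover a function of the other signals, which implies the dependence condition of \citet{GLL} for that coordinate. A single relation therefore stops being enough once the signals may have Gaussian tails.

In the identified cases of Theorem \ref{th:int}, no location normalization is needed.
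Indeed, $\tilde x\eqdist x+c$ implies that all minors of order $r+1$ of $X(\theta)+c$ vanish almost surely, and hence identically.
So adding $c$ to any matrix of rank at most $r$ gives a matrix of rank at most $r$, which forces $c=0$ when $\min(N,T)>r$.
Finally, normalize the effects in the usual way, so that $\eta_1,\dots,\eta_r$ are the unit vectors.
The normalized effects are almost surely a function of the signal matrix.
Their joint distribution is thus identified too, including the dependence between the two sides of the network.

\section{Conclusion}

For polynomial interactions and effects with a joint density, algebraic redundancy in the network can replace both additivity and independence of the effects.
Under Assumption \ref{as:model}, two disjoint spanning sets identify the error distribution of a link up to location.
With known $g$ and finite moments of all orders, one spanning set is necessary and sufficient at generic densities.
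On a general network, the exact condition for identification at every density lies between these two, and we have not determined it.
We also do not know whether Theorem \ref{th:iid} holds for equations that are not multiaffine.
Our results concern identification only, and formula \eqref{eq:formula} is a natural starting point for estimation.

\end{document}
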